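# Residual-Free Optimality Conditions for Nonconvex Programs with Separable Lipschitz Constraints

Claude

*Autonomous unpublished manuscript*

Li and Jeyakumar showed that, for convex programs with separable constraints, the residual in the sequential Lagrange multiplier rule can be removed without a constraint qualification. We prove that convexity is not needed once ϵ-subgradients are replaced by Clarke subgradients at a nearby point. The resulting rule holds at every local minimizer of a locally Lipschitz function on $\mathbb{R}^m$ subject to finitely many separable locally Lipschitz equations and inequalities. Conversely, every nonseparable $C^2$ function, after the addition of a suitable separable function, gives a constraint for which the rule fails. For convex programs with separable constraints, we obtain a sharper rule that implies the one of Li and Jeyakumar, and we characterize optimality by a single inclusion involving no sequences.

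## 1. Introduction

Let $a$ be a local solution of the program

$$\inf\{f(x) : g_i(x)\le 0,\ i=1,\dots,n\}, \tag{1}$$

in which $f$ and $g_1,\dots,g_n$ are locally Lipschitz functions on $\mathbb{R}^m$. Unless a constraint qualification holds, there may be no Lagrange multiplier at $a$. What always survives is a sequential rule: there are $u\in\partial f(a)$, points $x^k\to a$ and multipliers $\lambda^k\in\mathbb{R}^n_+$ with

$$r^k\in u+\sum_{i=1}^n\lambda_i^k\,\partial g_i(x^k),\qquad \lambda_i^kg_i(a)=0,\qquad r^k\to0. \tag{2}$$

Rules of this type were given for convex programs by Thibault [20] and Jeyakumar, Lee and Dinh [13] (see also [8, 12]), for smooth programs in [1, 2], and for nonsmooth programs in [14, 16]. In general the residual $r^k$ cannot be taken to be zero, even for convex data.

Li and Jeyakumar [15, Theorem 4.3] found a rule with no residual when $f$ is convex and each $g_i$ is convex and separable. In that case a feasible point $a$ is optimal if and only if

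$$0\in\partial f(a)+\sum_{i=1}^n\partial_{\epsilon_k}(\lambda_i^kg_i)(a),\qquad \lambda_i^kg_i(a)\to0,\qquad \epsilon_k\to0, \tag{3}$$

for some $\epsilon_k\ge0$ and $\lambda^k\in\mathbb{R}^n_+$. Their proof rests on the zero duality gap theorem of Tseng [21], and so depends on convexity. For later work relating zero duality gaps to ϵ-subdifferentials, see [7]. Exact conditions for general convex programs are also known, but they add a cone to the multiplier rule or restrict the data to a smaller domain [4, 19, 22]. We know of no counterpart of (3) for nonconvex separable constraints.

Our aim is to show that separability alone removes the residual. If the $g_i$ are separable and locally Lipschitz, then there are $u\in\partial f(a)$, $x^k\to a$ and $\lambda^k\in\mathbb{R}^n_+$ such that

$$0\in u+\sum_{i=1}^n\lambda_i^k\,\partial g_i(x^k),\qquad \lambda_i^kg_i(a)=0\qquad\text{for every }k. \tag{4}$$

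This is a special case of Theorem 4.2, which also allows equality and disjunctive constraints. The solution need not be isolated, $f$ need not be separable, and $u$ is a fixed subgradient at $a$ itself. Theorem 4.4 is a converse: the separable functions cannot be enlarged to a class that is closed under addition, contains a nonseparable $C^2$ function and still obeys (4).

In the setting of [15] we prove more (Theorem 5.3). The multipliers in (4) can be chosen so that they satisfy (3) with $\epsilon_k=\|u\|\,\|x^k-a\|$. Moreover, once the constraints that vanish on the whole feasible set are identified, one multiplier vector and one auxiliary point characterize optimality.

The proofs use no duality. We show that the cone generated by the subgradients of a separable system over a box is closed. Membership in this cone reduces to a system of reverse convex inequalities for the multiplier, to which the retraction argument of Auslender [3] and Bertsekas and Tseng [6] applies.

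Nonconvex separable constraints include diagonal indefinite quadratic constraints and the binary conditions $x_l^2-x_l=0$. Every polynomial system also becomes separable after variables are added (see Corollary 4.3).

Section 2 collects the facts on subdifferentials that we use, and Section 3 proves the closedness theorem. Section 4 contains the multiplier rule and its converse. Section 5 treats convex programs.

## 2. Preliminaries on Subdifferentials and Separable Functions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A *box* is a product of $m$ nonempty compact intervals, and

$$Q_\delta(a)=\{x\in\mathbb{R}^m:|x_l-a_l|\le\delta,\ l=1,\dots,m\}.$$

Polyhedra and polyhedral cones are convex, and an empty sum of sets is $\{0\}$. For $g=(g_1,\dots,g_n)$ and $\lambda\in\mathbb{R}^n$ we put $\langle\lambda,g\rangle=\sum_i\lambda_ig_i$.

Let $h:\mathbb{R}^m\to\mathbb{R}$ be locally Lipschitz. Its Clarke subdifferential is

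$$\partial h(x)=\operatorname{co}\{\lim\nabla h(x^k):x^k\to x,\ h\text{ is differentiable at }x^k\}, \tag{5}$$

and $\partial_Lh(x)\subseteq\partial h(x)$ denotes its limiting subdifferential. Both have the following standard properties (see [10, 18]).

- They have nonempty values and closed graph, and are locally bounded.
- They contain $0$ at a local minimizer.
- The subdifferential of a sum is contained in the sum of the subdifferentials.
- They reduce to the gradient for $C^1$ functions and to the usual subdifferential for convex functions.

In addition, $\partial(th)=t\,\partial h$ for every real $t$. For real-valued convex functions the sum rule is an equality. If $h$ is convex and $\epsilon\ge0$, then

$$\partial_\epsilon h(x)=\{v:h(y)\ge h(x)+\langle v,y-x\rangle-\epsilon\ \text{ for all }y\}.$$

Let $\Omega\subseteq\mathbb{R}^n$ be closed and $y\in\Omega$. The regular normal cone $\widehat N_\Omega(y)$ consists of the vectors $v$ with $\langle v,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in\Omega$. The limiting normal cone $N_\Omega(y)$ consists of the limits of vectors $v^k\in\widehat N_\Omega(y^k)$ with $y^k\to y$ in $\Omega$. For convex sets both are the usual normal cone. In particular, for $\Omega=\mathbb{R}^n_-$,

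$$N_\Omega(y)=\{\lambda\in\mathbb{R}^n_+:\lambda_iy_i=0\text{ for all }i\}.$$

A function $h$ is *separable* if $h(x)=\sum_{l=1}^mh_l(x_l)$ for some $h_l:\mathbb{R}\to\mathbb{R}$. If $h$ is locally Lipschitz or convex, so is each $h_l$. For separable $g_i$ we write $g_i(x)=\sum_lg_{il}(x_l)$.

**Lemma 2.1.** *If $h$ is separable and locally Lipschitz, then $\partial h(x)=\prod_{l=1}^m\partial h_l(x_l)$.*

*Proof.* The function $h$ is differentiable at a point exactly when each $h_l$ is differentiable at the corresponding coordinate. Hence the set of limits in (5) is the product of the corresponding sets for the $h_l$. The convex hull of a product is the product of the convex hulls. □

**Lemma 2.2.** *Let $\Omega$ be a finite union of polyhedra and let $\bar y\in\Omega$. Then $N_\Omega(\bar y)$ is a finite union of polyhedral cones, and it contains $\widehat N_\Omega(y)$ for all $y\in\Omega$ near $\bar y$.*

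*Proof.* The cone $\widehat N_\Omega(y)$ is the intersection of the normal cones at $y$ of those polyhedra that contain $y$. So it takes finitely many values, each a polyhedral cone. Consider the values that occur in every neighbourhood of $\bar y$. No other value occurs sufficiently near $\bar y$, and their union is $N_\Omega(\bar y)$. □

## 3. Separable Functions and Closed Subgradient Cones

For a locally Lipschitz map $g:\mathbb{R}^m\to\mathbb{R}^n$, a box $Q$ and a cone $\Lambda\subseteq\mathbb{R}^n$, let

$$K(Q,\Lambda)=\bigcup_{x\in Q}\ \bigcup_{\lambda\in\Lambda}\partial\langle\lambda,g\rangle(x).$$

This cone need not be convex. We show that it is closed when the $g_i$ are separable and $\Lambda$ is a finite union of polyhedral cones. The first step is a bound for reverse sublinear inequalities. Its proof is the least-norm retraction argument used in [3, 6] to establish existence of solutions.

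**Lemma 3.1.** *Let $p_1,\dots,p_N:\mathbb{R}^n\to\mathbb{R}$ be sublinear. There is $\kappa>0$ such that, for every $c\in\mathbb{R}^N$ for which the system*

$$p_j(\lambda)\ge c_j,\qquad j=1,\dots,N, \tag{6}$$

*is solvable, it has a solution with $\|\lambda\|\le\kappa\|c\|$.*

*Proof.* The $p_j$ are continuous, so a solvable system has a solution of least norm. For $c=0$ this solution is $0$. Suppose that no $\kappa$ exists. By homogeneity there are then unit vectors $c^k$ and corresponding least-norm solutions $\lambda^k$ with $\|\lambda^k\|\to\infty$. Passing to a subsequence, we may assume that $\lambda^k/\|\lambda^k\|\to q$, where $\|q\|=1$.

Fix $j$. If $p_j(q)\le0$, subadditivity gives

$$p_j(\lambda^k-q)\ge p_j(\lambda^k)-p_j(q)\ge c_j^k.$$

If $p_j(q)>0$, then

$$p_j(\lambda^k-q)=\|\lambda^k\|\,p_j\!\left(\frac{\lambda^k-q}{\|\lambda^k\|}\right)\to+\infty,$$

while $c_j^k\le1$. Thus $\lambda^k-q$ solves (6) with $c=c^k$ for all large $k$. But $\langle\lambda^k,q\rangle\to+\infty$, so for large $k$

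$$\|\lambda^k-q\|^2=\|\lambda^k\|^2-2\langle\lambda^k,q\rangle+1<\|\lambda^k\|^2.$$

This contradicts the choice of $\lambda^k$. □

The second step is a form of Darboux's theorem.

**Lemma 3.2.** *Let $h:\mathbb{R}\to\mathbb{R}$ be locally Lipschitz and let $J$ be a nonempty compact interval. Then $\partial h(J):=\bigcup_{t\in J}\partial h(t)$ is a compact interval.*

*Proof.* Compactness follows from local boundedness and closedness of the graph. Let $c$ lie between the least and the greatest element of $\partial h(J)$. The sets

$$\{t\in J:\max\partial h(t)\ge c\}\quad\text{and}\quad\{t\in J:\min\partial h(t)\le c\}$$

are nonempty and closed, and they cover $J$. By connectedness they have a common point $t$. Since $\partial h(t)$ is an interval, it contains $c$. □

**Theorem 3.3.** *Let $g_1,\dots,g_n$ be separable and locally Lipschitz, let $Q$ be a box, and let $\Lambda$ be a finite union of polyhedral cones. Then $K(Q,\Lambda)$ is closed. Moreover, there is $\kappa>0$ such that each $w\in K(Q,\Lambda)$ belongs to $\partial\langle\lambda,g\rangle(x)$ for some $x\in Q$ and some $\lambda\in\Lambda$ with $\|\lambda\|\le\kappa\|w\|$.*

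*Proof.* Both assertions pass to finite unions, so we may assume that

$$\Lambda=\{\lambda:\langle\beta_j,\lambda\rangle\ge0,\ j=1,\dots,s\}.$$

Write $Q=J_1\times\dots\times J_m$ and put

$$h_l^\lambda=\sum_{i=1}^n\lambda_ig_{il},\qquad \sigma_l(\lambda)=\max\partial h_l^\lambda(J_l)\qquad(\lambda\in\mathbb{R}^n).$$

The sum rule and the identity $\partial(th)=t\,\partial h$ show that $\sigma_l$ is a finite sublinear function and that $\min\partial h_l^\lambda(J_l)=-\sigma_l(-\lambda)$. The coordinates of a point of $Q$ can be chosen independently, so Lemmas 2.1 and 3.2 give

$$\bigcup_{x\in Q}\partial\langle\lambda,g\rangle(x)=\prod_{l=1}^m[-\sigma_l(-\lambda),\sigma_l(\lambda)]. \tag{7}$$

Consequently, $\lambda$ lies in $\Lambda$ and $w$ lies in the set (7) if and only if

$$\sigma_l(\lambda)\ge w_l,\qquad \sigma_l(-\lambda)\ge-w_l,\qquad \langle\beta_j,\lambda\rangle\ge0\qquad\text{for all }l,j. \tag{8}$$

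This is a system of the form (6) whose right-hand side has norm $\sqrt2\,\|w\|$. Lemma 3.1 gives the bound on $\lambda$.

Now let $w^k\in K(Q,\Lambda)$ converge to $w$. By that bound, the corresponding systems (8) have a bounded sequence of solutions. Any cluster point of this sequence solves (8) for $w$. Hence $w\in K(Q,\Lambda)$. □

Without separability the cone can fail to be closed, even for one convex function.

**Example 3.4.** Let $g(x)=\sqrt{x_1^2+x_2^2}-x_2$ on $\mathbb{R}^2$, and let $Q=Q_\delta((0,1))$ with $0<\delta<1$. On $Q$, the gradient of $g$ vanishes if $x_1=0$ and has a negative second coordinate if $x_1\ne0$. So $(1,0)\notin K(Q,\mathbb{R}_+)$. However,

$$\frac{\sqrt{1+t^2}}{t}\,\nabla g(t,1)=\Big(1,\frac{1-\sqrt{1+t^2}}{t}\Big)\to(1,0)\qquad\text{as }t\downarrow0.$$

Applying Theorem 3.3 to shrinking cubes turns approximate inclusions into exact ones.

**Corollary 3.5.** *Let $g$ and $\Lambda$ be as in Theorem 3.3, and let $a,w\in\mathbb{R}^m$. The following are equivalent.*

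(1) *There are $x^k\to a$, $\lambda^k\in\Lambda$ and $w^k\to w$ with $w^k\in\partial\langle\lambda^k,g\rangle(x^k)$ for all $k$.*

(2) *There are $x^k\to a$ and $\lambda^k\in\Lambda$ with $w\in\partial\langle\lambda^k,g\rangle(x^k)$ for all $k$.*

*Proof.* Assume (1) and let $\delta>0$. Then $w^k\in K(Q_\delta(a),\Lambda)$ for large $k$, and so $w\in K(Q_\delta(a),\Lambda)$. Taking $\delta=1,\frac12,\frac13,\dots$ gives (2). The converse is immediate. □

## 4. Nonconvex Programs with Separable Constraints

We now study the program

$$(P)\qquad\inf\{f(x):g(x)\in\Omega\},$$

where $f:\mathbb{R}^m\to\mathbb{R}$ and $g:\mathbb{R}^m\to\mathbb{R}^n$ are locally Lipschitz and $\Omega$ is a finite union of polyhedra. The choice $\Omega=\mathbb{R}^n_-$ gives (1). Other choices give equality, complementarity and cardinality constraints.

We start from the known sequential rule, which does not require separability. We include the usual penalty proof in order to obtain the form that we need.

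**Lemma 4.1** (cf. [16, Theorem 3.2 and Lemma 3.6]). *Let $a$ be a local solution of $(P)$. Then there are $u\in\partial_Lf(a)$, $x^k\to a$, $\lambda^k\in N_\Omega(g(a))$ and $w^k\in\partial\langle\lambda^k,g\rangle(x^k)$ such that $w^k\to-u$.*

*Proof.* Choose a closed ball $B$ centred at $a$ such that $a$ minimizes $f$ over the feasible points of $B$. Let $\ell$ be a Lipschitz constant of $g$ on $B$. Let $(x^k,y^k)$ minimize

$$f(x)+\|x-a\|^2+k\|g(x)-y\|^2$$

over $B\times\Omega$. The minimum is at most $f(a)$. Hence $g(x^k)-y^k\to0$, and each cluster point $\bar x$ of $(x^k)$ is feasible and satisfies $f(\bar x)+\|\bar x-a\|^2\le f(a)$. It follows that $x^k\to a$ and $y^k\to g(a)$.

Put $\lambda^k=2k(g(x^k)-y^k)$. Since $y^k$ is a nearest point of $\Omega$ to $g(x^k)$, we have $\lambda^k\in\widehat N_\Omega(y^k)$. By Lemma 2.2, $\lambda^k\in N_\Omega(g(a))$ for large $k$. For $x\in B$,

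$$k\|g(x)-y^k\|^2\le k\|g(x^k)-y^k\|^2+\langle\lambda^k,g(x)-g(x^k)\rangle+k\ell^2\|x-x^k\|^2,$$

with equality at $x=x^k$. Thus $x^k$ minimizes

$$f(x)+\|x-a\|^2+\langle\lambda^k,g(x)\rangle+k\ell^2\|x-x^k\|^2$$

over $B$. For large $k$ it is an interior point of $B$. The sum rule then gives $u^k\in\partial_Lf(x^k)$ and $w^k\in\partial\langle\lambda^k,g\rangle(x^k)$ with

$$u^k+2(x^k-a)+w^k=0.$$

Along a subsequence, $u^k$ converges to some $u\in\partial_Lf(a)$. □

Our main result follows by removing the residual.

**Theorem 4.2.** *Let $f$ be locally Lipschitz, let $g_1,\dots,g_n$ be separable and locally Lipschitz, and let $\Omega$ be a finite union of polyhedra. If $a$ is a local solution of $(P)$, then there are $u\in\partial_Lf(a)$, $x^k\to a$ and $\lambda^k\in N_\Omega(g(a))$ such that*

$$0\in u+\partial\langle\lambda^k,g\rangle(x^k)\subseteq u+\sum_{i=1}^n\lambda_i^k\,\partial g_i(x^k)\qquad\text{for every }k. \tag{9}$$

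*Proof.* By Lemma 2.2, the cone $\Lambda=N_\Omega(g(a))$ is a finite union of polyhedral cones. Lemma 4.1 gives $u\in\partial_Lf(a)$ such that $w=-u$ satisfies statement (1) of Corollary 3.5. Statement (2) of that corollary and the sum rule give (9). □

The proof uses optimality only through Lemma 4.1. So for separable constraints, every feasible point that satisfies (2) also satisfies (4), with new sequences. Indeed, the set $\bigcup_{x\in Q}\sum_i\lambda_i\partial g_i(x)$, $\lambda\geq 0$, is again of the form (7), with $\sigma_l(\lambda)=\max_{t\in J_l}\max\sum_i\lambda_i\partial g_{il}(t)$, and the proofs of Lemma 3.2, Theorem 3.3 and Corollary 3.5 apply unchanged.

By (7), the union of the sets $\partial g_i(x)$ over $x\in Q_\delta(a)$ is convex. It is therefore the Goldstein $\delta$-subdifferential [11] of $g_i$ at $a$ for the maximum norm. Thus (9) gives the inclusion in (3) with Goldstein subdifferentials in place of ϵ-subdifferentials.

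Adding variables yields two further rules. Every polynomial is a linear combination of powers of linear forms, so the second applies to all polynomial constraints.

**Corollary 4.3.** *Let $a$ be a local solution of $(P)$.*

(1) *If $f,g_1,\dots,g_n$ are all separable, then there are $x^k\to a$ and $\lambda^k\in N_\Omega(g(a))$ with $0\in\partial(f+\langle\lambda^k,g\rangle)(x^k)$ for every $k$.*

(2) *Suppose that $g_i(x)=\sum_{j=1}^N\varphi_{ij}(\langle b_j,x\rangle)$, where $b_j\in\mathbb{R}^m$ and each $\varphi_{ij}:\mathbb{R}\to\mathbb{R}$ is locally Lipschitz. Then there are $u\in\partial_Lf(a)$, $\lambda^k\in N_\Omega(g(a))$ and numbers $t_j^k\to\langle b_j,a\rangle$ with*

$$0\in u+\sum_{j=1}^N\partial\Big(\sum_{i=1}^n\lambda_i^k\varphi_{ij}\Big)(t_j^k)\,b_j\qquad\text{for every }k.$$

*Proof.* For (1), apply Theorem 4.2 to the problem of minimizing $t$ subject to $(g(x),f(x)-t)\in\Omega\times\{0\}$. The $t$-coordinate of (9) forces the multiplier of $f(x)-t$ to be $1$.

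For (2), apply it to the problem of minimizing $f(x)$ subject to

$$\Big(\sum_j\varphi_{ij}(t_j)\Big)_{i=1}^n\in\Omega,\qquad \langle b_j,x\rangle-t_j=0\quad(j=1,\dots,N).$$

These constraints are separable in $(x,t)$. Let $\mu_j^k$ be the multipliers of the equations. By Lemma 2.1, (9) gives $u+\sum_j\mu_j^kb_j=0$ and $\mu_j^k\in\partial(\sum_i\lambda_i^k\varphi_{ij})(t_j^k)$. □

A particular nonseparable system may satisfy (9), for instance under a constraint qualification. The next theorem shows that (9) nevertheless fails in every additive class containing the separable locally Lipschitz functions and one nonseparable $C^2$ function.

**Theorem 4.4.** *Let $G:\mathbb{R}^m\to\mathbb{R}$ be of class $C^2$ and not separable. Then there are a separable locally Lipschitz function $s$, a separable convex $C^1$ function $f$, a point $a$ and $\delta>0$ with the following properties. The point $a$ is a local minimizer of $f$ subject to $G+s\le0$, and*

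$$0\notin\nabla f(a)+\lambda\,\partial(G+s)(x)\qquad\text{for all }\lambda\in\mathbb{R},\ x\in Q_\delta(a).$$

*Proof.* Some mixed second derivative of $G$ is nonzero at some point $a$. Translations, permutations and sign changes of the coordinates preserve separability, and constants can be absorbed in $s$. Writing $x=(\xi,\eta,z)$ with $z\in\mathbb{R}^{m-2}$, we may therefore assume that

$$a=0,\qquad G(0)=0,\qquad G_{\xi\eta}(0)<0.$$

Put $H(\xi,\eta)=G(\xi,\eta,0)$ and $c=-H_{\xi\eta}$. We shall choose $s$ so that the feasible set near $0$ is a curve whose slope has a strict minimum at $0$.

*Step 1: the curve.* Choose $r_0>0$ with $c>0$ on $[-r_0,r_0]^2$. For $0\le r\le r_0$, let $\theta(r)$ be the ratio of the maximum of $c$ to its minimum on $[-r,r]^2$. For $r>r_0$, put $\theta(r)=\theta(r_0)$. Then $\theta$ is continuous and nondecreasing, and $\theta(0)=1$. Define

$$\omega(t)=4(\theta(4t)-1)+t\quad(t\ge0),\qquad \gamma(\xi)=\xi+\int_0^\xi\omega(|t|)\,dt.$$

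The function $\gamma$ is an increasing $C^1$ bijection of $\mathbb{R}$. Fix $\delta>0$ with $2\delta\le r_0$ and $\omega(\delta)\le1$. Then $|\xi|\le|\gamma(\xi)|\le2|\xi|$ for $|\xi|\le\delta$.

Let $\xi\ne\xi'$ lie in $[-\delta,\delta]$, and put $\rho=\max\{|\xi|,|\xi'|\}$. The inequality $|t|\ge\rho/2$ holds on at least a quarter of the interval between $\xi$ and $\xi'$. Hence

$$\frac{\gamma(\xi')-\gamma(\xi)}{\xi'-\xi}\ge1+\tfrac14\,\omega(\rho/2)>\theta(2\rho). \tag{10}$$

*Step 2: the constraint in two variables.* Let

$$h(\xi,\eta)=H(\xi,\eta)-\int_0^\xi H_\xi(t,\gamma(t))\,dt-\int_0^\eta H_\eta(\gamma^{-1}(t),t)\,dt.$$

Then $h$ is $C^1$ and $h-H$ is separable. The gradient of $h$ vanishes on the graph of $\gamma$, and so $h=0$ on that graph.

Take $\xi,\xi',\rho$ as in Step 1. At the point $(\xi,\gamma(\xi'))$, the mean value theorem gives

$$\begin{aligned}
h_\xi&=H_\xi(\xi,\gamma(\xi'))-H_\xi(\xi,\gamma(\xi))=-c_1\,(\gamma(\xi')-\gamma(\xi)),\\
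h_\eta&=H_\eta(\xi,\gamma(\xi'))-H_\eta(\xi',\gamma(\xi'))=c_2\,(\xi'-\xi),
\end{aligned}$$

where $c_1$ and $c_2$ are values of $c$ on $[-2\rho,2\rho]^2$. In particular $c_1/c_2\ge1/\theta(2\rho)$.

Consider the rectangle $R=[-\delta,\delta]\times[\gamma(-\delta),\gamma(\delta)]$, which contains $[-\delta,\delta]^2$. On $R$, the derivative $h_\eta$ has the sign of $\eta-\gamma(\xi)$. Together with (10), this shows that

$$h>0,\qquad h_\eta\ne0,\qquad -h_\xi/h_\eta>1\qquad\text{on }R\text{ off the graph of }\gamma. \tag{11}$$

*Step 3: the program.* Let $M=1+\max_{Q_\delta(0)}\|\nabla G\|$, and define

$$s=h(\xi,\eta)-H(\xi,\eta)+M\sum_j|z_j|,\qquad f=\xi-\eta+\int_0^{|\xi|}\omega(t)\,dt.$$

The function $s$ is separable and locally Lipschitz. The function $f$ is separable, convex and $C^1$, with $\nabla f(0)=(1,-1,0)$.

The origin is feasible, and $G+s\ge h(\xi,\eta)+\sum_j|z_j|$ on $Q_\delta(0)$. By (11), every feasible point of this cube has the form $(\xi,\gamma(\xi),0)$. At such a point,

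$$f=\int_0^{|\xi|}\omega(t)\,dt-\int_0^\xi\omega(|t|)\,dt\ge0=f(0).$$

So $0$ is a local minimizer.

Suppose that $(-1,1,0)\in\lambda\,\partial(G+s)(x)$ for some $x=(\xi,\eta,z)\in Q_\delta(0)$. Then $\lambda\ne0$. If $z_j\ne0$, the $z_j$-coordinate of every subgradient at $x$ is $G_{z_j}(x)+M\operatorname{sign}z_j$, which is nonzero. Hence $z=0$, and so $\lambda(h_\xi,h_\eta)=(-1,1)$. This is impossible on the graph of $\gamma$, where $\nabla h=0$, and it contradicts (11) off the graph. □

We close the section with two examples. The first illustrates Theorem 4.2 at a nonisolated solution with no Lagrange multiplier. It also shows that the complementarity condition $\lambda_i^kg_i(x^k)\to0$ of [2] cannot in general be added to (9). The second shows that the Lipschitz assumption cannot be weakened to continuity.

**Example 4.5.** In (1), let $m=4$, $a=(0,0,1,1)$, $f(x)=-x_1$ and

$$g_1=x_4^2-x_3^2-x_2,\qquad g_2=x_4-x_3-x_1^2+x_2^2,\qquad g_3=x_3-x_4+x_1^2.$$

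Since $g_2+g_3=x_2^2$, a feasible point has $x_2=0$ and $x_4-x_3=x_1^2$. Then $g_1=x_1^2(x_3+x_4)$, so $x_1=0$ at all feasible points near $a$. Thus $a$ is a local solution. The equation in (9) reads

$$2x_1(\lambda_3-\lambda_2)=1,\qquad 2x_2\lambda_2=\lambda_1,\qquad 2x_3\lambda_1=2x_4\lambda_1=\lambda_3-\lambda_2.$$

It has no solution with $x=a$. For every $t>0$ it is solved by

$$x=(t,t,1,1),\qquad \lambda=\Big(\frac1{4t},\ \frac1{8t^2},\ \frac1{8t^2}+\frac1{2t}\Big).$$

Every solution with $\lambda\ge0$ and $x_3>0$ satisfies $\lambda_1>0$, $\lambda_3>\lambda_2>0$, $x_3=x_4$ and $4x_1x_3\lambda_1=1$. Hence $g_1(x)=-x_2<0$, $g_3(x)=x_1^2$ and

$$|\lambda_1g_1(x)|\cdot|\lambda_3g_3(x)|\ge\lambda_1x_2\lambda_2x_1^2=\frac{\lambda_1^2x_1^2}{2}=\frac1{32x_3^2}.$$

So these two products cannot both tend to zero as $x\to a$.

**Example 4.6.** Let $g_1(x)=x_1^{1/3}+x_2$ and $f(x)=-x_1-x_2^3$ on $\mathbb{R}^2$. Then $g_1(x)\le0$ exactly when $f(x)\ge0$, so the origin solves (1). Every Clarke or limiting subgradient of the continuous function $\lambda g_1$ has second coordinate $\lambda$. If such a subgradient were equal to $-\nabla f(0)=(1,0)$, we would have $\lambda=0$, and then $0$ would be the only subgradient. So (9) fails.

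## 5. Convex Programs with Separable Constraints

We return to (1), now with $f$ and all $g_i$ real-valued and convex. Let $C$ be the feasible set, and fix $a\in C$. Put

$$I(x)=\{i:g_i(x)=0\},\qquad E=\{i:g_i=0\text{ on }C\}.$$

A sum of convex functions is affine on a segment only if every term is. So if a separable convex $g_i$ is constant on a segment $[x,z]$, then each $g_{il}$ is affine between $x_l$ and $z_l$. We use this fact in both of the next two proofs.

First we add to the exact rule a sign condition of the kind used by Bertsekas and Ozdaglar [5]. By Example 4.5, this is not possible for nonconvex constraints. The local invariance (12) below is closely related to the tubularity studied by Champion [9].

**Theorem 5.1.** *Let $g_1,\dots,g_n$ be convex and separable, and let $w\in N_C(a)$. For each $\delta>0$ there are $x\in Q_\delta(a)$ and $\lambda\in\mathbb{R}^n_+$ such that*

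$$w\in\sum_{i=1}^n\lambda_i\,\partial g_i(x),\qquad\text{and}\qquad g_i(x)>0=g_i(a)\ \text{ whenever }\lambda_i>0.$$

*Proof.* Let $S=\{z\in C:\langle w,z-a\rangle=0\}$, and let $D$ be the linear span of $S-a$. Then $w\in D^\perp$. Choose a point $b$ in the relative interior of $S$ and in the interior of $Q_\delta(a)$.

If $i\in I(b)$, then $g_i$ attains its maximum over $S$ at $b$, and so vanishes on $S$ [17, Theorem 32.1]. In particular $g_i(a)=0$. For $d\in D$, the function $t\mapsto g_i(b+td)$ vanishes near $0$. Hence $g_{il}$ is affine near $b_l$ whenever $d_l\ne0$, and $\sum_{l:\,d_l\ne0}g_{il}'(b_l)d_l=0$. Apply this to a basis of $D$ and use Lemma 2.1. We obtain a closed ball $B\subseteq Q_\delta(a)$, centred at $b$, such that

$$\partial g_i(x)\subseteq D^\perp\qquad\text{for all }x\in B,\ i\in I(b). \tag{12}$$

Shrinking $B$, we may also assume that $g_i<0$ on $B$ for $i\notin I(b)$.

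Let $x^k$ minimize

$$-\langle w,x-b\rangle+k\sum_{i\in I(b)}\max\{g_i(x),0\}^2$$

over $B\cap(b+D^\perp)$. The minimum is at most $0$. So each cluster point $\bar x$ of $(x^k)$ is feasible and satisfies $\langle w,\bar x-a\rangle=\langle w,\bar x-b\rangle\ge0$. Since $w\in N_C(a)$, it follows that $\bar x\in S\cap(b+D^\perp)=\{b\}$.

Thus $x=x^k$ is interior to $B$ for large $k$, and its optimality condition is

$$w\in\sum_{i\in I(b)}\lambda_i\,\partial g_i(x)+D,\qquad\lambda_i=2k\max\{g_i(x),0\}.$$

Because $w\in D^\perp$ and (12) holds, the term from $D$ is zero. Set $\lambda_i=0$ for $i\notin I(b)$. □

Next we remove the passage to the limit. Suppose that $g_i$ is separable for each $i\in E$. Call $\delta>0$ *admissible* if the following two conditions hold for all $i\in E$ and all $l$.

- If $g_{il}$ is affine on $[a_l,a_l+t]$ for some $t>0$, then it is affine on $[a_l,a_l+2\delta]$.
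- If $g_{il}$ is affine on $[a_l-t,a_l]$ for some $t>0$, then it is affine on $[a_l-2\delta,a_l]$.

All sufficiently small $\delta$ are admissible, and admissibility does not depend on $f$.

Treating the constraints in $E$ separately is a classical device [4, 22]. There they contribute the polar of a cone of directions of constancy. Here they contribute only their subgradients at one point.

Let $L(a)$ be the set of limits of sequences $w^k\in\sum_{i\in I(a)}\mathbb{R}_+\partial g_i(x^k)$ with $x^k\to a$.

**Theorem 5.2.** *Let $g_1,\dots,g_n$ be convex, and let $g_i$ be separable for each $i\in E$. For every admissible $\delta$,*

$$N_C(a)=L(a)=\sum_{i\in I(a)\setminus E}\mathbb{R}_+\partial g_i(a)+\bigcup_{x\in Q_\delta(a)}\ \sum_{i\in E}\mathbb{R}_+\partial g_i(x).$$

*Proof.* Denote the last set by $W$. Lemma 4.1, applied to linear objectives, gives $N_C(a)\subseteq L(a)$.

To prove $W\subseteq N_C(a)$, note that $\partial g_i(a)\subseteq N_C(a)$ for $i\in I(a)$. It is therefore enough to show that

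$$\partial g_i(x)\subseteq N_C(a)\qquad\text{for all }i\in E,\ x\in Q_\delta(a). \tag{13}$$

Let $v\in\partial g_i(x)$ and $z\in C$, and put $d=z-a$. The function $g_i$ vanishes on $[a,z]$. So for $d_l\ne0$, the function $g_{il}$ has a constant slope $s_l$ between $a_l$ and $z_l$, and $\sum_{l:\,d_l\ne0}s_ld_l=0$. If $d_l>0$, then $g_{il}$ has slope $s_l$ on $[a_l,a_l+2\delta]$. Since $x_l\le a_l+\delta$, monotonicity gives $v_l\le s_l$. Likewise $v_l\ge s_l$ if $d_l<0$. Thus $\langle v,d\rangle\le0$, which proves (13).

It remains to prove $L(a)\subseteq W$. Let

$$w^k=\sum_{i\in I(a)}\lambda_i^kv_i^k\to w,\qquad\lambda_i^k\ge0,\quad v_i^k\in\partial g_i(x^k),\quad x^k\to a.$$

Averaging feasible points gives $\bar z\in C$ with $g_i(\bar z)<0$ for all $i\notin E$. For $i\in I(a)\setminus E$,

$$\langle v_i^k,\bar z-a\rangle\le g_i(\bar z)-g_i(x^k)+\langle v_i^k,x^k-a\rangle\to g_i(\bar z)<0.$$

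For $i\in E$ and large $k$, (13) gives $\langle v_i^k,\bar z-a\rangle\le0$. Since $\langle w^k,\bar z-a\rangle$ is bounded, the multipliers $\lambda_i^k$ with $i\in I(a)\setminus E$ are bounded. Along a subsequence, the sum of the corresponding terms therefore converges to some

$$w'\in\sum_{i\in I(a)\setminus E}\mathbb{R}_+\partial g_i(a).$$

The sum of the remaining terms converges to $w-w'$. For large $k$ it lies in $\bigcup_{x\in Q_\delta(a)}\sum_{i\in E}\mathbb{R}_+\partial g_i(x)$, which is closed by Theorem 3.3 and the convex sum rule. Hence $w\in W$. □

These descriptions of the normal cone give the following characterizations of optimality. The equivalence of (i) and (v) is [15, Theorem 4.3].

**Theorem 5.3.** *Let $f,g_1,\dots,g_n$ be real-valued convex functions on $\mathbb{R}^m$, with each $g_i$ separable. Let $a\in C$, and let $\delta$ be admissible. The following are equivalent.*

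(i) *The point $a$ solves (1).*

(ii) *Condition (4) holds for some $u\in\partial f(a)$, $x^k\to a$ and $\lambda^k\in\mathbb{R}^n_+$.*

(iii) *Statement (ii) holds with, in addition, $g_i(x^k)>0$ whenever $\lambda_i^k>0$.*

(iv) *There are $x\in Q_\delta(a)$ and $\lambda\in\mathbb{R}^n_+$ with*

$$0\in\partial f(a)+\sum_{i\in I(a)\setminus E}\lambda_i\,\partial g_i(a)+\sum_{i\in E}\lambda_i\,\partial g_i(x).$$

(v) *Condition (3) holds for some $\epsilon_k\ge0$ and $\lambda^k\in\mathbb{R}^n_+$.*

*The multipliers in (iii) satisfy (3) with $\epsilon_k=\|u\|\,\|x^k-a\|$. For the equivalence of (i) and (iv), only the $g_i$ with $i\in E$ need be separable.*

*Proof.* Statement (i) holds if and only if $-u\in N_C(a)$ for some $u\in\partial f(a)$ [17, Theorem 27.4]. Theorem 5.2 therefore gives (i) ⇔ (iv) and (ii) ⇒ (i), and Theorem 5.1 gives (i) ⇒ (iii). Clearly (iii) ⇒ (ii).

[(iii) ⇒ (v).] Fix $k$ and omit it from the notation. Write $-u=\sum_i\lambda_iv_i$ with $v_i\in\partial g_i(x)$, and put

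$$e_i=\lambda_i\big(g_i(a)-g_i(x)-\langle v_i,a-x\rangle\big)\ge0.$$

The subgradient inequality at $x$ says that $\lambda_iv_i\in\partial_{e_i}(\lambda_ig_i)(a)$. Since $\lambda_ig_i(a)=0$ and $\lambda_ig_i(x)\ge0$,

$$\sum_ie_i=\langle u,a-x\rangle-\sum_i\lambda_ig_i(x)\le\|u\|\,\|x-a\|.$$

So (3) holds with the stated $\epsilon_k$.

[(v) ⇒ (i).] For $z\in C$, adding the inequalities that define the subdifferentials in (3) gives

$$f(z)-f(a)\ge\sum_i\lambda_i^k\big(g_i(a)-g_i(z)\big)-n\epsilon_k\ge\sum_i\lambda_i^kg_i(a)-n\epsilon_k.$$

The right-hand side tends to $0$. □

Under Slater's condition $E$ is empty, and (iv) is the ordinary Lagrange multiplier rule. The first example below applies (iv) where that rule fails. The second shows that, for general convex constraints, (4) is not a consequence of (3).

**Example 5.4.** Take the program of [15, Example 4.4], with $f=x_1$, $g_1=x_2$, $g_2=x_1^2-x_2$ and $a=(0,0)$. Here $E=\{1,2\}$, and every $\delta>0$ is admissible. At $x=(-\frac12,0)$,

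$$\nabla f(a)+\nabla g_1(x)+\nabla g_2(x)=(1,0)+(0,1)+(-1,-1)=0.$$

By (iv), this single equation certifies that $a$ is optimal.

**Example 5.5.** Let $f=-x_1$, $a=(0,1)$ and

$$g_1(x)=\max\Big\{\sqrt{x_1^2+x_2^2}-x_2,\ x_2-2\Big\}.$$

Then $C=\{0\}\times[0,2]$, and $a$ is optimal. Near $a$, the constraint is the function of Example 3.4, so (4) fails.

On the other hand, let $x\in\mathbb{R}^2$ and $t=g_1(x)\ge0$. Then $x_1^2\le2x_2t+t^2\le4t+3t^2$, and hence

$$x_1\le2\sqrt t+2t\le\frac1k+(k+2)\,g_1(x)\qquad(k\ge1).$$

Thus $(1,0)\in\partial_{1/k}\big((k+2)g_1\big)(a)$, and (3) holds.

## References

[1] R. Andreani, G. Haeser, J. M. Martínez: On sequential optimality conditions for smooth constrained optimization, Optimization 60 (2011) 627–641.

[2] R. Andreani, J. M. Martínez, B. F. Svaiter: A new sequential optimality condition for constrained optimization and algorithmic consequences, SIAM J. Optim. 20 (2010) 3533–3554.

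[3] A. Auslender: Existence of optimal solutions and duality results under weak conditions, Math. Program. 88 (2000) 45–59.

[4] A. Ben-Israel, A. Ben-Tal, S. Zlobec: Optimality in Nonlinear Programming: A Feasible Directions Approach, Wiley, New York (1981).

[5] D. P. Bertsekas, A. E. Ozdaglar: Pseudonormality and a Lagrange multiplier theory for constrained optimization, J. Optim. Theory Appl. 114 (2002) 287–343.

[6] D. P. Bertsekas, P. Tseng: Set intersection theorems and existence of optimal solutions, Math. Program. 110 (2007) 287–314.

[7] J. M. Borwein, R. S. Burachik, L. Yao: Conditions for zero duality gap in convex programming, J. Nonlinear Convex Anal. 15 (2014) 167–190.

[8] A. Cabot, L. Thibault: Sequential formulae for the normal cone to sublevel sets, Trans. Amer. Math. Soc. 366 (2014) 6591–6628.

[9] T. Champion: Tubularity and asymptotic convergence of penalty trajectories in convex programming, SIAM J. Optim. 13 (2002) 212–227.

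[10] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[11] A. A. Goldstein: Optimization of Lipschitz continuous functions, Math. Program. 13 (1977) 14–22.

[12] A. Hantoute, A. Svensson: A general representation of δ-normal sets to sublevels of convex functions, arXiv:1710.10187 (2017).

[13] V. Jeyakumar, G. M. Lee, N. Dinh: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs, SIAM J. Optim. 14 (2003) 534–547.

[14] A. Y. Kruger, P. Mehlitz: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, arXiv:2110.07268 (2021).

[15] G. Y. Li, V. Jeyakumar: Qualification-free optimality conditions for convex programs with separable inequality constraints, J. Convex Analysis 16 (2009) 845–856.

[16] P. Mehlitz: Asymptotic stationarity and regularity for nonsmooth optimization problems, J. Nonsmooth Anal. Optim. 1 (2020), arXiv:2006.09734.

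[17] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton (1970).

[18] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[19] M. S. Scott: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244 (2025).

[20] L. Thibault: Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997) 1434–1444.

[21] P. Tseng: Some convex programs without a duality gap, Math. Program. 116 (2009) 553–578.

[22] H. Wolkowicz: Geometry of optimality conditions and constraint qualifications: the convex case, Math. Program. 19 (1980) 32–60.
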